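# Rescaling the Unit Ball in Low-Rank Discrete Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the sampling guarantee of Anonymous (2026) for maximizing a rank-$r$ positive semidefinite form over $K$-th roots of unity. The original proof rests on the joint law of the modulus and phase of a sphere marginal. We replace that step by a rescaling: when the squared norm is used as a coordinate, the good draws contain $K$ disjoint shrunken copies of the unit ball, so the probability bound is a product of scale factors. All four parts of the guarantee follow with their original constants, for every $K\ge2$ and $r\ge1$. The proof uses no Gaussian, Gamma, or Beta distribution and no independence lemma, and the only integral it evaluates is that of $\cos^2$.

## 1 Introduction

For a nonzero matrix $\mathbf V\in\mathbb C^{n\times r}$ and an integer $K\ge2$, consider

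$$\mathrm{OPT}_r:=\max_{\mathbf z\in\mathcal A_K^n}\|\mathbf V^\dagger\mathbf z\|_2^2,\qquad \mathcal A_K:=\{e^{2\pi\hat\imath k/K}:k=0,\dots,K-1\},\quad \hat\imath:=\sqrt{-1}. \tag{1}$$

A natural algorithm picks a random unit vector $\mathbf c\in\mathbb C^r$, rounds $\mathbf{Vc}$ entrywise to $\mathcal A_K$, and repeats. The main theorem of Anonymous (2026) shows that $O\big((2/\varepsilon)^{r-1/2}\log(1/\delta)\big)$ repetitions find a $(1-\varepsilon)$-optimal solution with probability $1-\delta$, whatever $n$ and $\mathbf V$ are.

That proof, the only one of the full theorem known to us, has two ingredients. One is a short comparison between a draw and an optimum. The other is a distributional lemma: the squared overlap of the draw with the optimal direction is $\mathrm{Beta}(1,r-1)$, its phase is uniform, and the two are independent. We keep the comparison and do without the lemma.

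**Contributions.** The whole proof is in Section 3 and relies on no cited result.

- *One rescaling* (Lemma 3.1). Shrinking coordinates of the unit ball gives a two-parameter bound on the success probability.
- *The full guarantee* (Theorem 1). The probability bounds are substitutions into Lemma 3.1, and the expectation bound follows from symmetry.
- *A better constant* (Proposition 4.1). As a supplement, the same rescaling replaces the factor $2^{r}$ in the sample size by $O(\sqrt r)$.

## 2 From Directions to Candidates

**Notation.** We write $\dagger$ for the conjugate transpose and $B$ for the unit ball of $\mathbb C^r\cong\mathbb R^{2r}$. Throughout, $\mathbf c$ is uniform on the unit sphere; that is, $\mathbf c=\mathbf g/\|\mathbf g\|_2$ with $\mathbf g$ uniform in $B$. We use the convention $0^0=1$.

**Rounding.** The $j$-th entry of $\mathbf z(\mathbf c)$ is an element of $\mathcal A_K$ nearest to $(\mathbf{Vc})_j$, with ties broken by any measurable rule. This choice maximizes each term of $\sum_j\mathrm{Re}\big(\bar z_j(\mathbf{Vc})_j\big)$, so

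$$\mathrm{Re}\big(\mathbf z(\mathbf c)^\dagger\mathbf{Vc}\big)\ge\mathrm{Re}\big(\mathbf z^\dagger\mathbf{Vc}\big)\qquad\text{for all }\mathbf z\in\mathcal A_K^n. \tag{2}$$

The value of the draw is $f(\mathbf c):=\|\mathbf V^\dagger\mathbf z(\mathbf c)\|_2^2$.

## 3 How Much of the Ball Is Good?

**Lemma 3.1** (Rescaling). *For all $t\in[0,1]$ and $\theta\in(0,\pi/K]$,*

$$\mathbf{Pr}\big[f(\mathbf c)\ge(1-t)\cos^2\theta\cdot\mathrm{OPT}_r\big]\ \ge\ \frac{K\theta}{\pi}\,t^{r-1}.$$

*Proof.* Scale $\mathbf V$ so that $\mathrm{OPT}_r=1$, fix an optimum $\mathbf z^\star$, and choose orthonormal coordinates in which $\mathbf V^\dagger\mathbf z^\star=(1,0,\dots,0)$. Write $\mathbf g=(\rho e^{\hat\imath\varphi},\mathbf y)$ and $s=\|\mathbf g\|_2^2=\rho^2+\|\mathbf y\|_2^2$. For each root $e^{\hat\imath\alpha}\in\mathcal A_K$, Cauchy–Schwarz and (2) with $\mathbf z=e^{\hat\imath\alpha}\mathbf z^\star$ give

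$$\sqrt{f(\mathbf c)}\ \ge\ \mathrm{Re}\big(\mathbf z(\mathbf c)^\dagger\mathbf{Vc}\big)\ \ge\ \mathrm{Re}\big(e^{-\hat\imath\alpha}c_1\big)=\sqrt{1-\|\mathbf y\|_2^2/s}\;\cos(\varphi-\alpha). \tag{3}$$

Use $(s,\varphi,\mathbf y)$ as coordinates. Since $ds=2\rho\,d\rho$ at fixed $\mathbf y$, the volume element $\rho\,d\rho\,d\varphi\,d\mathbf y$ becomes the constant $\frac12\,ds\,d\varphi\,d\mathbf y$. Compare the ball, up to a null set, with its subset $G_\alpha$:

$$\begin{aligned}B&=\{0<s\le1,\quad |\varphi-\alpha|<\pi,\quad \|\mathbf y\|_2^2\le s\},\\ G_\alpha&=\{0<s\le1,\quad |\varphi-\alpha|<\theta,\quad \|\mathbf y\|_2^2\le ts\}.\end{aligned}$$

We get $G_\alpha$ from $B$ by multiplying $\varphi-\alpha$ by $\theta/\pi$ and the $2r-2$ real coordinates of $\mathbf y$ by $\sqrt t$. So $G_\alpha$ fills the fraction $\frac\theta\pi t^{r-1}$ of $B$. As $\theta\le\pi/K\le\pi/2$, the $K$ sets $G_\alpha$ are disjoint, and on each of them (3) gives $f(\mathbf c)\ge(1-t)\cos^2\theta$. ∎

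**Theorem 1** (Sampling guarantee; Anonymous, 2026, Theorem 1). *Fix $K\ge2$, $r\ge1$, a nonzero $\mathbf V\in\mathbb C^{n\times r}$, and $\varepsilon,\delta\in(0,1)$. Put $\kappa_K=\frac12+\frac K{4\pi}\sin\frac{2\pi}K$ and*

$$p_{K,r}(\varepsilon)=\begin{cases}\min\big\{1,\frac K\pi\arcsin\sqrt\varepsilon\big\},&r=1,\\[3pt] (\varepsilon/2)^{r-1}\min\big\{1,\frac K\pi\arcsin\sqrt{\varepsilon/2}\big\},&r\ge2.\end{cases}$$

*Then:*

*(i)* $\mathbf E[f(\mathbf c)]\ge\frac{\kappa_K}{r}\mathrm{OPT}_r$;

*(ii)* $\mathbf{Pr}[f(\mathbf c)\ge\cos^2(\pi/K)(1-\varepsilon)\mathrm{OPT}_r]\ge\varepsilon^{r-1}$;

*(iii)* $\mathbf{Pr}[f(\mathbf c)\ge(1-\varepsilon)\mathrm{OPT}_r]\ge p_{K,r}(\varepsilon)$;

*(iv) the best of $S\ge\log(1/\delta)/p_{K,r}(\varepsilon)$ independent draws is found in $O(Snr)$ time and is $(1-\varepsilon)$-optimal with probability at least $1-\delta$.*

*Proof.* (i) Keep the normalization above. Taking $\alpha$ nearest to $\varphi$ in (3) gives $f(\mathbf c)\ge|c_1|^2\cos^2(\varphi-\alpha)$. Averaging over $\varphi$ at fixed $\rho$ and $\mathbf y$ leaves $|c_1|$ unchanged and replaces the squared cosine by $\frac K\pi\int_0^{\pi/K}\cos^2\beta\,d\beta=\kappa_K$. Finally, $\mathbf E[|c_1|^2]=1/r$, because the $r$ terms $|c_j|^2$ sum to $1$ and have equal means by symmetry.

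(ii) Apply Lemma 3.1 with $t=\varepsilon$ and $\theta=\pi/K$.

(iii) For $r=1$, apply it with $t=0$ and $\theta=\min\{\pi/K,\arcsin\sqrt\varepsilon\}$. For $r\ge2$, apply it with $t=\varepsilon/2$ and $\theta=\min\{\pi/K,\arcsin\sqrt{\varepsilon/2}\}$. In both cases $(1-t)\cos^2\theta\ge1-t-\sin^2\theta\ge1-\varepsilon$.

(iv) By (iii), all $S$ draws fail with probability at most $(1-p_{K,r}(\varepsilon))^S\le e^{-Sp_{K,r}(\varepsilon)}\le\delta$. Each draw takes two matrix–vector products and $n$ scalar roundings, which is $O(nr)$ operations. ∎

**Reading off the exponent.** To lose only $O(\varepsilon)$, we shrink every real coordinate except $s$ by a factor of order $\sqrt\varepsilon$. There are $2r-1$ such coordinates, which gives $\varepsilon^{r-1/2}$.

**Relation to the original proof.** Inequality (3) is Lemma 3.1 of Anonymous (2026), reproved here by the same argument. The even split of $\varepsilon$ in (iii) and the proof of (iv) are also theirs. The difference lies in the steps that use their Lemma 3.2:

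| Factor | Anonymous (2026) | This proof |
|---|---|---|
| $t^{r-1}$ | identify the Beta law, then take its tail | scale $\mathbf y$ |
| $K\theta/\pi$ | find the law of the phase, then of its distance to the nearest root | scale $\varphi-\alpha$ |
| their product | establish independence of modulus and phase | scale factors multiply |
| $1/r$ | mean of the Beta law | symmetry of the coordinates |

The standard derivation of that lemma represents $\mathbf c$ by Gaussians, identifies their squared moduli as exponential, sums these to a Gamma variable, and computes the law of a Gamma ratio. Here the identity $ds=2\rho\,d\rho$ does the work of that chain. The volumes of the sets $G_\alpha$ in fact determine the joint law used in the original proof, so that law becomes a by-product rather than a prerequisite.

## 4 Phase-Dependent Rescaling

This section is not needed for Theorem 1. It records what is gained by letting the scale factor of $\mathbf y$ vary with the phase.

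**Proposition 4.1** (Refined success probability). *For $\varepsilon\in(0,1)$, let $\theta_\varepsilon=\min\{\pi/K,\arcsin\sqrt\varepsilon\}$ and*

$$q(\varepsilon):=\frac K\pi\int_0^{\theta_\varepsilon}\Big(1-\frac{1-\varepsilon}{\cos^2\beta}\Big)^{r-1}d\beta .$$

*Then*

$$\mathbf{Pr}\big[f(\mathbf c)\ge(1-\varepsilon)\mathrm{OPT}_r\big]\ \ge\ q(\varepsilon)\ \ge\ \frac{\varepsilon^{r-1}}{e}\min\Big\{1,\frac K\pi\sqrt{\frac\varepsilon r}\Big\}.$$

*Proof.* Put $t(\beta)=1-(1-\varepsilon)/\cos^2\beta$, which lies in $[0,\varepsilon]$ for $|\beta|\le\theta_\varepsilon$. Define $G_\alpha$ as before, with $\theta=\theta_\varepsilon$ and $t=t(\varphi-\alpha)$. By (3), every draw in $G_\alpha$ is $(1-\varepsilon)$-optimal. At each phase with $|\varphi-\alpha|<\theta_\varepsilon$, the slice of $G_\alpha$ fills the fraction $t(\varphi-\alpha)^{r-1}$ of the slice of $B$. Averaging over $\varphi$ gives the first inequality.

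For the second, restrict the integral to $\beta\le\min\{\pi/K,\sqrt{\varepsilon/r}\}\le\theta_\varepsilon$. There

$$t(\beta)=\frac{\varepsilon-\sin^2\beta}{\cos^2\beta}\ge\varepsilon\Big(1-\frac1r\Big),$$

and $(1-1/r)^{r-1}\ge1/e$. ∎

Hence $O\big(\sqrt r\,\varepsilon^{-(r-1/2)}\log(1/\delta)\big)$ draws suffice, with an absolute implied constant. This bound is not stated in the main text of Anonymous (2026), although its two lemmas also imply it.

**Tightness.** Our proofs use two facts about the compact set $P=\{\mathbf V^\dagger\mathbf z:\mathbf z\in\mathcal A_K^n\}$: it is invariant under multiplication by $\mathcal A_K$, and a draw returns a point $\mathbf p\in P$ that maximizes $\mathrm{Re}(\mathbf p^\dagger\mathbf c)$. These facts alone cannot give more than $q(\varepsilon)$.

To see this, take $\varepsilon<\varepsilon'<1$, and let $P$ consist of the ball of radius $\sqrt{1-\varepsilon'}$ and the $K$ points $(e^{\hat\imath\alpha},\mathbf 0)$. A draw is $(1-\varepsilon)$-optimal only if it returns one of these $K$ points, which requires $\mathrm{Re}(e^{-\hat\imath\alpha}c_1)\ge\sqrt{1-\varepsilon'}$ for some $\alpha$. Up to a null set, this event is the union of the sets $G_\alpha$ in the last proof, with $\varepsilon'$ in place of $\varepsilon$. Its probability is $q(\varepsilon')$, which tends to $q(\varepsilon)$ as $\varepsilon'\downarrow\varepsilon$.

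## 5 Related Work

**Low-rank objectives and random directions.** Kyrillidis & Karystinos (2014) solve (1) exactly for even $K$ by a search over directions. Stevens et al. (2026) analyze sampling at the threshold $(1-\varepsilon)\cos^2(\pi/K)$ of part (ii), and Anonymous (2026) proves the full theorem. Comparing a random direction with an optimal one is an older idea, used for sparse PCA by Asteris et al. (2014). Gimadi & Rykov (2015) and Shenmaier (2018) give randomized approximation algorithms for the closely related longest vector sum problem.

**Volumes on spheres.** The geometry behind Lemma 3.1 is classical. The constant volume element is a solid form of Archimedes' hat-box theorem, by which deleting two real coordinates of a uniform point on a sphere leaves a uniform point in a ball (Coll et al., 2015). Barthe et al. (2005, Corollary 4) derive a generalization through Gamma variables, and Kuperberg (2006) discusses the complex projective version. The measure $t^{r-1}$ of a complex spherical cap is a standard tool in limited-feedback beamforming (Mukkavilli et al., 2003). Measuring a cap by the solid cone beneath it is also standard (Ball, 1997). We claim only the use of these coordinates to reduce Theorem 1 to a rescaling.

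## 6 Conclusion and Limitations

The sampling guarantee follows at full strength from one comparison and one rescaling of the unit ball.

The simplification concerns the probabilistic half of an already short proof; the comparison (3) is unchanged. The appendix of Anonymous (2026) was not available to us, so our account of that proof rests on its main text and on the standard derivation of its Lemma 3.2. Finally, the extremal sets in Section 4 are not of the form $\{\mathbf V^\dagger\mathbf z\}$. They limit this method of proof, and we do not claim that $q(\varepsilon)$ is the worst case for problem (1).
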